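# When Separable Uncertainty Models Suffice: Robust Frontier Analysis in Gaussian Markets with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust mean-variance analysis surrounds the estimated parameters with an uncertainty set and reports the best worst-case Sharpe ratio over that set. We ask how much of the Sharpe ratio earned by an arbitrary portfolio rule can be certified in this way when the mean and covariance are both unknown, and whether it matters that the set is separable. We work with $T$ independent Gaussian observations of $n$ assets and unrestricted positions. The sets are centered confidence sets: they move with the sample mean, and their shape depends on the data only through the residuals.

The answer changes at $n=T$. Suppose $n\le(1-\eta)T$. For every rule that uses a small enough fraction of the sample, one separable convex set certifies in expectation a fixed fraction of the rule's Sharpe ratio in every market, up to a dimension-free error. If $n\ge T+2$, no centered set does so, even for a rule that uses one observation. This obstruction comes from markets with very large Sharpe ratios.

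In any dimension, a non-separable convex set that is valid for all covariances retains such a guarantee at any one prescribed covariance, provided the best Sharpe ratio per period is at most one. Separable sets cannot do this: in a basic example with $T\ll n\ll T^2$, they lose a factor of exact order $(n/T)^{1/4}$. The general constructions are existence results. In the example, the non-separable set is given by one linear matrix inequality.

## 1 Introduction

An investor observes the excess returns $a_1,\dots,a_T\in\mathbb R^n$ of $n$ risky assets. Throughout, these are independent and $N(\mu,\Sigma)$, with $\Sigma$ positive definite. The pair $(\mu,\Sigma)$, which we call the *market*, is unknown. A risk-free asset is available and positions are unrestricted, so a portfolio is any $w\in\mathbb R^n$. Its Sharpe ratio (SR) and the market price of risk are

$$S(w,\mu,\Sigma)=\frac{w^T\mu}{\sqrt{w^T\Sigma w}},\qquad S_{\max}=\sqrt{\mu^T\Sigma^{-1}\mu},$$

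with $S(0,\mu,\Sigma)=0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_+$ for the positive part of a number or symmetric matrix, and $g$ for a standard Gaussian vector.

### 1.1 Robust frontier analysis

An uncertainty model is a set $\mathcal U$ of markets. Its worst-case SR is

$$S^\star(\mathcal U)=\sup_w\ \inf_{(\mu',\Sigma')\in\mathcal U}S(w,\mu',\Sigma').$$

This is the slope of the robust optimal capital allocation line of Kim and Boyd [13]. The model is *separable* if $\mathcal U=\mathcal M\times\mathcal S$. In that case the robust efficient frontier is, in our setting, the line $r=S^\star(\mathcal U)\sigma$.

Kim and Boyd develop the theory of the robust frontier for separable models, and close by asking about non-separable ones. They take $\mathcal U$ as given, but their motivation is estimation error. This raises two statistical questions. How well can the method do if $\mathcal U$ is chosen as well as possible? Is anything lost by requiring $\mathcal U$ to be separable?

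### 1.2 Uncertainty models built from data

An orthogonal transformation of the sample produces the sample mean $\hat\mu$ and *residuals* $r_1,\dots,r_{T-1}$. The residuals do not change when a constant vector is added to every observation. The residuals and the scaled error $e=\sqrt T(\hat\mu-\mu)$ are independent $N(0,\Sigma)$ vectors.

We call a model **centered** if

$$\mathcal U=\{(\mu',\Sigma')\mid(\hat\mu-\mu',\Sigma')\in\mathcal E\},$$

where $\mathcal E$ depends measurably on the residuals and, possibly, on independent random numbers. The usual confidence ellipsoids and boxes are centered, as are sets obtained by resampling the residuals. We call a model **honest** if it contains the true market with probability at least $1-\alpha$, whatever that market is. Here $0<\alpha\le1/2$ is fixed.

Centering is an essential hypothesis. Without it, one could choose a portfolio from part of the sample and use the rest to bound the mean and variance of that one portfolio. The result would formally be an uncertainty model, but worst-case analysis would have played no part in choosing the portfolio. A centered model must describe the estimation error before seeing where the expected returns lie.

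The *certified SR* is

$$S_{\rm cert}=\begin{cases}S^\star(\mathcal U)&\text{if }(\mu,\Sigma)\in\mathcal U,\\0&\text{otherwise.}\end{cases}$$

When it is positive, it is a lower bound on the true SR of any portfolio that maximizes the worst-case SR.

We compare it with a *rule*, meaning any Borel map $\delta$ from $p$ observations to a portfolio. The rule may use shrinkage, sparsity, a prior, or any estimate of the covariance. Its performance in a given market is

$$S_\delta=\mathbf E\,S(\delta(a_1,\dots,a_p),\mu,\Sigma).$$

The rule is not required to certify anything.

### 1.3 Summary of the paper

**More observations than assets**

Separable convex models can then compete with every rule that sees somewhat less data.

**Theorem 1.** *(a) Let $0<\eta<1$. There are $c=c(\eta)>0$ and $C=C(\eta,\alpha)$ with the following property. If $n\le(1-\eta)T$ and $\delta$ uses $p\le cT$ observations, then there is a centered, honest, separable convex model such that, in every market,*

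$$\mathbf E\,S_{\rm cert}\ \ge\ c\,S_\delta-C\left(T^{-1/2}+S_{\max}e^{-T/C}\right).\tag{1}$$

*(b) Let $0<q<1$ and $0<\epsilon<1-\sqrt q$. There is $C=C(q,\epsilon,\alpha)$ such that, if $n\le T/C$ and $p\le qT$, the same conclusion holds with $c=1-\sqrt q-\epsilon$.*

The model depends on the rule but not on the market. The error in (1) does not grow with $n$, whereas the usual confidence ellipsoid has radius of order $\sqrt{n/T}$ in SR units.

**More assets than observations**

The threshold in Theorem 1 cannot be moved past $n/T=1$, even if convexity, separability and honesty are all dropped.

**Theorem 2.** *Let $n\ge T+2$, and let $\delta(a_1)=a_1$. For every centered model and every $\epsilon>0$, there is a market with $S_{\max}\ge1/\epsilon$ in which*

$$S_\delta\ge(1-\epsilon)S_{\max},\qquad \mathbf E\,S_{\rm cert}\le\epsilon S_{\max}.$$

**Non-separable models**

Part of Theorem 1 survives in every dimension. Suppose the investor has a nominal covariance $\Sigma_0$ but does not trust it. She wants a model that is honest for every covariance and competitive if $\Sigma_0$ is right.

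**Theorem 3.** *There are an absolute constant $c>0$ and $C=C(\alpha)$ with the following property. For all $n$ and $T$, every positive definite $\Sigma_0$, and every rule using $p\le T/4$ observations, there is a centered, honest, convex model such that*

$$\mathbf P\left(S_{\rm cert}\ge c\,S_\delta-C\,T^{-1/2}\right)\ge1-2\alpha$$

*in every market with $\Sigma=\Sigma_0$ and $S_{\max}\le1$.*

The model in Theorem 3 couples the mean and the covariance. The next result shows that it must, and gives the order of the loss from separability.

**Theorem 4.** *Let $\alpha<1/5$ and $\mathcal D=\{(\mu,I)\mid 1/2\le\|\mu\|\le1\}$. There is $C=C(\alpha)$ such that the following hold for centered honest models whenever $CT\le n\le T^2/C$.*

*(a) An explicit convex model has $S_{\rm cert}\ge(T/n)^{1/2}/C$ with probability at least $1-2\alpha$, in every market of $\mathcal D$.*

*(b) Every separable model, convex or not, has $S^\star(\mathcal U)\le C(T/n)^{3/4}$ with probability at least $1-3\alpha$, in some market of $\mathcal D$.*

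*(c) An explicit separable convex model has $S_{\rm cert}\ge(T/n)^{3/4}/C$ with probability at least $1-2\alpha$, in every market of $\mathcal D$.*

**Outline**

In §2 we turn a rule into a convex function. The separable model of Theorem 1 is built in §3, and the non-separable model of Theorem 3 in §4. The example of Theorem 4 is discussed in §5, and §6 concludes. All proofs are in the appendix.

### 1.4 Related literature review

Goldfarb and Iyengar [9] obtain separable models from regression confidence regions. Joint models for the mean and risk parameters appear in [7, 14, 15], and Lu [14] argues that separable ones are needlessly conservative. Theorem 4 differs in that its lower bound covers all centered honest separable models.

The closest optimality results are those of Van Parys, Mohajerin Esfahani and Kuhn [20] and Sutter, Van Parys and Kuhn [19]. They show that suitable robust procedures are the least conservative among those with a prescribed exponential rate of disappointment. Gupta [10] compares the sizes of Bayesian ambiguity sets and confidence regions. These are large-sample results. Ours hold for finite samples, with constants that do not depend on the dimension.

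Several ingredients are classical.

- Uncertainty sets are derived from hypothesis tests in [2], and calibrated by order statistics in [11].
- The likelihood ratio in §2 follows Birnbaum's use of convex acceptance regions [3] and Pratt's construction of confidence sets from tests [17].
- Proposition 3 is the comparison of spherical and Gaussian laws due to Diaconis and Freedman [8].
- Proposition 2 is close in spirit to sample amplification [1], where one imitates a distribution without learning it.
- The proof of Proposition 4 uses the Chevet–Gordon comparison, as presented in [6].
- Theorem 4(b) uses the undetectability of a weak covariance spike, studied in [16].

## 2 From a rule to a convex function

We begin with standard Gaussian noise. Suppose a map $d$ finds a direction correlated with $\theta$ from the weakened observation $s\theta+g$. The following result gives one convex function that is small on pure noise and large on $\theta+g$, for every $\theta$ at which $d$ succeeds.

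**Proposition 1.** *Let $d$ be a Borel map from $\mathbb R^n$ to the unit ball. Let $0<s<1$, $V>0$ and $0<\Theta\le\infty$, and put $v(\theta)=\mathbf E\,\theta^Td(s\theta+g)$. There is a nonnegative, convex, 1-Lipschitz function $\Psi$ such that*

$$\mathbf E\,\Psi(\sqrt{1+b}\,g)\le\frac1{sV}+\frac{sb\,\Theta^2}{2V},\qquad b\ge0,\tag{2}$$

$$\mathbf E\,\Psi(\theta+g)\ge(1-s)\left(v(\theta)-\frac V4\right)-\frac1{sV},\qquad\|\theta\|\le\Theta.\tag{3}$$

*When $\Theta=\infty$, (2) means $\mathbf E\,\Psi(g)\le1/(sV)$. If $d$ depends measurably on a parameter, $\Psi$ can be chosen to do so as well.*

See Appendix A.1 for the proof.

## 3 Separable models with more observations than assets

Proposition 1 cannot be applied by substituting an estimate for $\Sigma$. With $k\ge n$ residuals, the true and estimated Gaussian laws are at transport distance of order $n/\sqrt k$ in standardized units. Keeping this bounded would take order $n^2$ observations. We instead change the noise twice, once for the investor and once for the rule.

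### 3.1 Completing the estimation error

The investor adds a random vector, made from residuals, that brings her error close to a known Gaussian law.

**Proposition 2.** *Let $e,r_1,\dots,r_{k-1}$ be independent centered Gaussian vectors with a common covariance, and let $g_0$ be an independent standard Gaussian vector. Put*

$$\xi=\Big(I-\frac1k\sum_jr_jr_j^T\Big)_+^{1/2}g_0 .$$

*Conditionally on the event $ee^T+\sum_jr_jr_j^T\preceq kI$, the vector $e+\xi$ has the law of $g+\zeta$, where $g$ is standard Gaussian and $\mathbf E\|\zeta\|^2\le3$.*

The vectors $g$ and $\zeta$ need not be independent. Computing $\xi$ requires neither $e$ nor the covariance.

### 3.2 Running the rule on synthetic noise

A rule need not be continuous, so closeness in transport distance is not enough for it. We use a density bound.

**Proposition 3.** *Let $R$ have $m\ge n+2$ independent $N(0,\Sigma)$ columns. Let $x$ be its first column and $\hat\Sigma=RR^T/m$. For every Borel $F\ge0$,*

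$$\mathbf E\,F(x,\hat\Sigma)\le D\,\mathbf E\,F(\hat\Sigma^{1/2}g,\hat\Sigma),$$

*where $g$ is independent of $R$ and $D=(1+o(1))\sqrt{m/(m-n)}$ as $m-n\to\infty$.*

Propositions 2 and 3 are proved in Appendix A.2.

### 3.3 The model

Take disjoint batches $R_1,R_2,R_3$ of $p-1$, $m$ and $k-1$ residuals. Put $\hat\Sigma=R_2R_2^T/m$. For a slack $0<\epsilon_0<1-\sqrt{n/m}$, define

$$\kappa_1=\big(1-\sqrt{n/m}-\epsilon_0\big)^{-2},\quad\kappa_2=\big(1+\sqrt{n/m}+\epsilon_0\big)^2,\quad\kappa_3=\big(1+\sqrt{n/k}+\epsilon_0\big)^2,$$

$$H=(\kappa_1\kappa_3\hat\Sigma)^{-1/2},\qquad s_0=\sqrt{\kappa_1\kappa_3\,p/T}.$$

Our parameters will satisfy $s_0<1$. Choose $s\in(s_0,1)$ and put $t=\sqrt{s^2-s_0^2}$.

Regard $\delta$ as a function of a sample mean and $p-1$ residuals. Let $d_0(z)$ be the unit vector in the direction of

$$\hat\Sigma^{1/2}\,\delta\big(\hat\Sigma^{1/2}z/\sqrt p,\ R_1\big),$$

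or zero if this vector vanishes. With $g'$ standard Gaussian, put $z_1=(s_0z+tg')/s$ and $z_2=(tz-s_0g')/s$, and define

$$d(z)=\mathbf E_{g'}\left[d_0(z_1)\,\operatorname{sign}\big(d_0(z_1)^Tz_2\big)\right].$$

Thus $d$ runs the rule on one part of the observation and corrects its sign with the other.

Let $\Psi$ be given by Proposition 1 for $d$, with $V=1$ and $\Theta=\infty$. Let $\xi$ be given by Proposition 2 for the columns of $HR_3$. With $b_\alpha=\sqrt{10/\alpha}$ and $\tau=1/s+2b_\alpha$, set

$$\mathcal M=\left\{\mu'\mid\Psi\big(\sqrt T\,H(\hat\mu-\mu')+\xi\big)\le\tau\right\},\qquad\mathcal S=\left\{\Sigma'\succ0\mid\Sigma'\preceq\kappa_1\hat\Sigma\right\}.\tag{4}$$

The model $\mathcal M\times\mathcal S$ is centered, separable and convex. Appendix A.3 shows that it satisfies Theorem 1.

## 4 Non-separable models in any dimension

When $n\gg T$, the residuals cannot bound the risks of all portfolios accurately at once. They can bound the sum of a portfolio's return error and a multiple of its variance, and this is enough to control its SR.

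Let $\Psi$ be convex and 1-Lipschitz, with Fenchel conjugate $\Psi^*$. For $\lambda>0$, define

$$Q(z,A)=\max_{\|w\|\le1}\left(w^Tz+\lambda\,w^TAw-\Psi^*(w)\right).$$

Let $R$ consist of $m=\lfloor T/2\rfloor$ residuals, and let $r_1,\dots,r_N$ be $N\ge1$ others. Consider

$$\mathcal U=\left\{(\mu',\Sigma')\mid Q\big(\sqrt T(\hat\mu-\mu'),\Sigma'\big)\le\tau\right\},\qquad\tau=\max_{j\le N}Q\big(r_j,\,2RR^T/m\big).\tag{5}$$

This model is centered. It is convex because $Q$ is a maximum of affine functions of $(z,A)$.

**Proposition 4.** *There is an absolute constant $c_0$ such that the following hold when $2c_0\le V\le\sqrt T$ and $\lambda=V/c_0$.*

*(a) In every market, the model (5) contains $(\mu,\Sigma)$ with probability at least $1-1/(N+1)-e^{-m/16}$.*

*(b) Suppose that $\Sigma=I$ and*

$$\mathbf E\,\Psi(\sqrt{1+b}\,g)\le1+\frac{bT}{4V}\quad(b\ge0),\qquad\mathbf E\,\Psi(\sqrt T\mu+g)\ge\frac{3V}8-1.\tag{6}$$

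*Then $S^\star(\mathcal U)\ge V/\sqrt{2c_0T}$ with probability at least $1-3Ne^{-\lambda^2/2}$.*

The proof is in Appendix A.5. Theorem 3 follows by taking $\Psi$ from Proposition 1 and intersecting the models (5) over a geometric sequence of levels $V$.

## 5 Example

Consider the markets $\mathcal D$ of Theorem 4. The assets are uncorrelated, although the model must remain honest if they are not, and the direction of $\mu$ is unknown.

Take $\Psi(z)=\|z\|-\sqrt n$ and $V=T/(5\sqrt n)$. Write $z=\sqrt T(\hat\mu-\mu')$. By the S-procedure [5, App. B], a market belongs to (5) exactly when, for some $\nu\ge0$,

$$\begin{bmatrix}\nu I-\lambda\Sigma'&-z/2\\-z^T/2&\tau+\sqrt n-\nu\end{bmatrix}\succeq0 .$$

The threshold $\tau$ is found by solving $N$ trust-region problems. This is the model of Theorem 4(a).

The reason for the gap in Theorem 4 can be seen here. The data are consistent with $\hat\mu$ being almost entirely noise. They are also consistent with a hidden risk factor, of variance of order $\sqrt{n/T}$, pointing nearly along $\hat\mu$. A separable model that admits each possibility must admit both at once. The matrix inequality excludes the combination.

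## 6 Conclusions

For Gaussian returns and unrestricted positions, centered separable convex models compete with every rule that uses a sufficiently small fixed fraction of the sample, as long as $n/T$ stays below one. Past that point no centered model does so in all markets. Non-separable models still do so at a prescribed covariance and bounded SR, where separable ones can lose an unbounded factor.

Several questions remain. We do not know how to compute the function of Proposition 1 efficiently for a general rule, and we have not optimized the constants. We have not treated portfolio constraints or non-Gaussian returns. Finally, Theorem 2 uses very large SRs, so it does not settle whether Theorem 3 can hold for all covariances at once when $S_{\max}\le1$.

## References

[1] B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. arXiv:1904.12053, 2019.

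[2] D. Bertsimas, V. Gupta, and N. Kallus. Data-driven robust optimization. *Mathematical Programming*, 167(2):235–292, 2018.

[3] A. Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Annals of Mathematical Statistics*, 26(1):21–36, 1955.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[6] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.

[7] E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, 58(3):595–612, 2010.

[8] P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 23:397–423, 1987.

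[9] D. Goldfarb and G. Iyengar. Robust portfolio selection problems. *Mathematics of Operations Research*, 28(1):1–38, 2003.

[10] V. Gupta. Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Science*, 65(9):4242–4260, 2019.

[11] L. J. Hong, Z. Huang, and H. Lam. Learning-based robust optimization: Procedures and statistical guarantees. *Management Science*, 67(6):3447–3467, 2021.

[12] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[13] S.-J. Kim and S. Boyd. Robust efficient frontier analysis with a separable uncertainty model. Manuscript, Stanford University, 2007.

[14] Z. Lu. Robust portfolio selection based on a joint ellipsoidal uncertainty set. *Optimization Methods and Software*, 26(1):89–104, 2011.

[15] V. A. Nguyen, S. Shafiee, D. Filipović, and D. Kuhn. Mean-covariance robust risk measurement. arXiv:2112.09959, 2021.

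[16] A. Onatski, M. Moreira, and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics*, 41(3):1204–1231, 2013.

[17] J. Pratt. Length of confidence intervals. *Journal of the American Statistical Association*, 56:549–567, 1961.

[18] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

[19] T. Sutter, B. Van Parys, and D. Kuhn. A Pareto dominance principle for data-driven optimization. *Operations Research*, 72(5), 2024.

[20] B. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. *Management Science*, 67(6):3387–3402, 2021.

[21] R. Vitale. Some comparisons for Gaussian processes. *Proceedings of the American Mathematical Society*, 128(10):3043–3046, 2000.

## A Proofs

We use three standard facts.

- **Concentration** [4]. A 1-Lipschitz function of $g$ has variance at most one, and exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. Also $\mathbf P(\chi^2_m\le m/2)\le e^{-m/16}$.
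- **Singular values** [6]. An $n\times m$ standard Gaussian matrix has largest singular value at most $\sqrt m+\sqrt n+u$ and smallest at least $|\sqrt m-\sqrt n|-u$. Each bound fails with probability at most $e^{-u^2/2}$.
- **Sudakov–Fernique comparison** [21]. If two separable Gaussian processes have equal means, and the increments of the first have variances no larger than those of the second, then its expected supremum is no larger.

### A.1 Proof of Proposition 1

Let $\mathcal F$ be the set of nonnegative, convex, 1-Lipschitz functions satisfying (2). Its members have $\Psi(0)\le\mathbf E\,\Psi(g)\le1/(sV)$. Hence $\mathcal F$ is convex and compact under locally uniform convergence. The left side of (3) is linear and continuous on $\mathcal F$.

By compactness, it suffices to satisfy (3) at finitely many points $\theta$. By the minimax theorem [18], it then suffices to satisfy (3) on average, for each finitely supported distribution $\pi$ on $\{\|\theta\|\le\Theta\}$.

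Fix $\pi$ and put

$$\Lambda(z)=\mathbf E_\pi\exp\big(s\,\theta^Tz-s^2\|\theta\|^2/2\big),\qquad L=\log\Lambda,\qquad\Psi(y)=\inf_z\left(\frac{L(z)_+}{sV}+\|y-z\|\right).$$

The function $L$ is convex. So $\Psi$ is convex and nonnegative, and it is the largest 1-Lipschitz minorant of $L_+/(sV)$. Jensen's inequality gives

$$\mathbf E\,L(\sqrt{1+b}\,g)_+\le\log\left(1+\mathbf E_\pi e^{bs^2\|\theta\|^2/2}\right)\le1+bs^2\Theta^2/2,$$

so $\Psi\in\mathcal F$.

Now let $\theta\sim\pi$, $z=s\theta+g$ and $\bar\theta=\mathbf E[\theta\mid z]$. Then $\nabla L(z)=s\bar\theta$. Put $\omega=\min(1,V/\|\bar\theta\|)$. The affine function

$$y\mapsto\frac\omega{sV}\left(L(z)+s\,\bar\theta^T(y-z)\right)$$

is 1-Lipschitz and lies below $L_+/(sV)$, so it lies below $\Psi$. Evaluating it at $y=\theta+g=z+(1-s)\theta$ gives

$$\mathbf E\,\Psi(\theta+g)\ge\frac{\mathbf E\,\omega L(z)}{sV}+(1-s)\,\mathbf E\min\left(\frac{\|\bar\theta\|^2}V,\|\bar\theta\|\right).$$

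The law of $z$ has density $\Lambda$ with respect to the law of $g$, and $u\log u\ge-1$ for all $u>0$. Therefore $\mathbf E\,\omega L(z)\ge-1$. Also $\min(u^2/V,u)\ge u-V/4$, and

$$\mathbf E\|\bar\theta\|\ge\mathbf E\,\bar\theta^Td(z)=\mathbf E_\pi v(\theta).$$

This proves the averaged form of (3).

For the last assertion, both sides of (3) are continuous in $\theta$, so countably many values of $\theta$ suffice. The admissible pairs of a parameter and a function $\Psi$ therefore form a Borel set with nonempty compact sections. Such a set has a Borel selection [12, Theorem 18.18]. ∎

### A.2 Proofs of Propositions 2 and 3

**Proposition 2.** Let $X=[e\ r_1\cdots r_{k-1}]$ and $A=XX^T/k$, and condition on $A\preceq I$. Given $X$, the vector $\xi$ is centered Gaussian with covariance $I-A+ee^T/k$. It therefore has the law of

$$(I-A)^{1/2}g_1+h\,e/\sqrt k,$$

where the vector $g_1$ and the scalar $h$ are independent standard Gaussians.

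The conditioned law of $X$ is invariant under right multiplication by orthogonal matrices. So $(A,e)$ has the law of $(A,X\beta)$, with $\beta$ independent and uniform on the unit sphere of $\mathbb R^k$. Let $\chi$ be an independent chi variable with $k$ degrees of freedom. Then $e+\xi$ has the law of $g+\zeta$, where

$$g=\frac{\chi X\beta}{\sqrt k}+(I-A)^{1/2}g_1,\qquad\zeta=\big(\sqrt k-\chi+h\big)\frac{X\beta}{\sqrt k}.$$

Since $\chi\beta$ is standard Gaussian, $g$ is $N(0,I)$ given $X$. Finally, $\|X\beta\|\le\sqrt k$ and

$$\mathbf E(\chi-\sqrt k)^2\le\mathbf E(\chi^2-k)^2/k=2,$$

so $\mathbf E\|\zeta\|^2\le3$. ∎

**Proposition 3.** By the same invariance, $u=\hat\Sigma^{-1/2}x$ is independent of $\hat\Sigma$. Its law is that of the first $n$ coordinates of a standard Gaussian vector in $\mathbb R^m$, conditioned to have squared norm $m$. Its density with respect to $N(0,I)$ is thus

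$$f_{m-n}(m-\|u\|^2)/f_m(m),$$

where $f_j$ is the $\chi^2_j$ density. Take $D=\max f_{m-n}/f_m(m)$. By Stirling's formula, both $\max f_j$ and $f_j(j)$ are asymptotic to $(4\pi j)^{-1/2}$. ∎

### A.3 Proof of Theorem 1

We may assume that $T$ exceeds any constant depending on the stated parameters. For smaller $T$, the set of all markets satisfies (1) once $C$ is large.

**Parameters.** For (a), take

$$m=\lceil(1-\eta/2)T\rceil,\qquad k=\lfloor\eta T/4\rfloor,\qquad\epsilon_0=\eta/8,\qquad s=1/2.$$

Then $\kappa_1,\kappa_2,\kappa_3$ and $D$ are bounded in terms of $\eta$. For small $c(\eta)$, the three batches fit in the sample and $s_0\le1/3$.

For (b), take $m=k=\lfloor(1-q)T/2\rfloor$ and $s=\sqrt q+\epsilon/2$, and replace $\alpha$ by $\min(\alpha,\epsilon/4)$. With $\epsilon_0$ small and $C$ large, we have $s_0\le\sqrt q+\epsilon/4$ and $(D\sqrt{\kappa_1\kappa_2})^{-1}\ge1-\epsilon/4$.

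In both cases $s$ and $t$ are bounded away from zero.

**Honesty.** Let $G$ be the event that $\Sigma\preceq\kappa_1\hat\Sigma$ and $\hat\Sigma\preceq\kappa_2\Sigma$. Let $G'$ be the event that $ee^T+R_3R_3^T\preceq k\kappa_3\Sigma$. The singular value bounds give

$$\mathbf P(G^c)\le2e^{-\epsilon_0^2m/2},\qquad\mathbf P(G'^c)\le e^{-\epsilon_0^2k/2}.$$

For large $T$, their sum is at most $\alpha/2$.

Fix $R_1$ and $R_2$ such that $G$ holds. Then $G'$ implies the event in Proposition 2 for $He$ and $HR_3$. Conditionally on the latter event, we may write $He+\xi=g+\zeta$.

Put $\theta=\sqrt T\,H\mu$. By Chebyshev's inequality, with probability at least $1-5/b_\alpha^2=1-\alpha/2$,

$$\|\zeta\|\le b_\alpha,\qquad\Psi(g)\le1/s+b_\alpha,\qquad\Psi(\theta+g)\ge\mathbf E_g\Psi(\theta+g)-b_\alpha.\tag{7}$$

The first two inequalities give $\mu\in\mathcal M$, and $G$ gives $\Sigma\in\mathcal S$. So the model is honest.

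**The certificate.** Let $y=\sqrt T\,H\hat\mu+\xi=\theta+g+\zeta$. Take a subgradient $x$ of $\Psi$ at $y$, and put $w=Hx$. For every $(\mu',\Sigma')\in\mathcal M\times\mathcal S$,

$$\sqrt T\,w^T\mu'\ge\Psi(y)-\tau,\qquad w^T\Sigma'w\le1/\kappa_3 .$$

Hence $S^\star(\mathcal M\times\mathcal S)\ge\sqrt{\kappa_3/T}\,(\Psi(y)-\tau)_+$.

When $z=s\theta+g$, the vectors $z_1$ and $z_2$ of §3.3 are independent, with laws $N(s_0\theta,I)$ and $N(t\theta,I)$. For real $u$ and standard Gaussian $h$, we have $\mathbf E[u\operatorname{sign}(tu+h)]\ge|u|-1/t$. Therefore

$$v(\theta)\ge\bar v-1/t,\qquad\text{where }\ \bar v=\mathbf E_g\left|\theta^Td_0(s_0\theta+g)\right|.$$

Combining this with (3) and (7), we obtain, on $G$,

$$\mathbf E[S_{\rm cert}\mid R_1,R_2]\ge(1-\alpha)(1-s)\sqrt{\kappa_3/T}\ \bar v-C\,T^{-1/2}.\tag{8}$$

**Comparison with the rule.** In $d_0(s_0\theta+g)$, the rule outputs $w_g=\delta(\mu+\hat\Sigma^{1/2}g/\sqrt p,R_1)$. On $G$,

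$$\left|\theta^Td_0(s_0\theta+g)\right|=\sqrt{\frac T{\kappa_1\kappa_3}}\ |S(w_g,\mu,\hat\Sigma)|\ge\sqrt{\frac T{\kappa_1\kappa_2\kappa_3}}\ |S(w_g,\mu,\Sigma)|.$$

The event $G$ depends only on $\hat\Sigma$. By Proposition 3, at the cost of a factor $D$, we may replace $\hat\Sigma^{1/2}g$ by the first column of $R_2$. The input to $\delta$ then has exactly the law of the mean and residuals of $p$ observations. Since $|S|\le S_{\max}$,

$$\mathbf E[\bar v\,\mathbf 1_G]\ge\frac1D\sqrt{\frac T{\kappa_1\kappa_2\kappa_3}}\ \big(|S_\delta|-S_{\max}\mathbf P(G^c)\big).$$

Together with (8), this proves (1) with the factor

$$\frac{(1-\alpha)(1-s)}{D\sqrt{\kappa_1\kappa_2}}.$$

This factor is bounded below in terms of $\eta$ in case (a), and is at least $1-\sqrt q-\epsilon$ in case (b). ∎

### A.4 Proof of Theorem 2

For a unit vector $u$, $0<\gamma<1$ and $M>0$, consider the market

$$\mu=Mu,\qquad\Sigma_u=I-(1-\gamma^2)uu^T,\qquad S_{\max}=M/\gamma.$$

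For fixed $\gamma$, as $M\to\infty$, we have $a_1/M\to u$. Hence $S_\delta/S_{\max}\to1$, at a rate that does not depend on $u$.

Let $u_0$ be uniform on the sphere, and generate the data from its market. Let $X$ be the $n\times T$ matrix with columns $a_i-\mu$. Draw $u_1,\dots,u_N$ independently from the conditional law of $u_0$ given $X$.

Call $j$ *accepted* if $(Mu_0,\Sigma_{u_j})\in\mathcal U$. Because the model is centered, acceptance of $j$ depends only on $X$, $u_j$ and the model's random numbers. The acceptance indicators are therefore exchangeable. In particular, $0$ is the only accepted index with probability at most $1/(N+1)$. In that case $S_{\rm cert}\le S_{\max}$. If $0$ is not accepted, then $S_{\rm cert}=0$.

Suppose that $0$ and some $j\ge1$ are both accepted. Every unit vector $w$ satisfies $w^T\mu\le M$ and

$$w^T(\Sigma_{u_0}+\Sigma_{u_j})w\ge2-(u_0^Tw)^2-(u_j^Tw)^2\ge1-|u_0^Tu_j|.$$

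Therefore

$$\frac{S_{\rm cert}}{S_{\max}}\le\min\left(1,\ \gamma\sqrt{\frac2{1-|u_0^Tu_j|}}\right).\tag{9}$$

We show that the right side tends to zero in probability as $\gamma\to0$. Let $E$ be the orthogonal complement of the columns of $X$, which has dimension $n-T\ge2$. The norm $\|X^Tu_0\|$ is $\gamma$ times a chi variable. The smallest singular value of $X$ is at least that of its projection on $u_0^\perp$, which is positive and has a law independent of $\gamma$. So the distance from $u_0$ to $E$ tends to zero in probability. By exchangeability, the same holds for $u_j$.

The conditional density of $u_0$ given $X$ is a function of $\|X^Tu_0\|$, so it is invariant under rotations of $E$. Thus $u_0^Tu_j$ converges in law to the inner product of two independent uniform unit vectors in $\mathbb R^{n-T}$. That inner product lies in $(-1,1)$ almost surely, which proves the claim.

The law of the right side of (9) does not involve $M$. Choose $N$ large, then $\gamma$ small, then $M$ large. The average of $\mathbf E\,S_{\rm cert}/S_{\max}$ over $u_0$ is then at most $\epsilon$, so some value of $u_0$ gives the required market. ∎

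### A.5 Proof of Proposition 4

**Part (a).** By exchangeability, $Q(e,\Sigma)\le\max_jQ(r_j,\Sigma)$ with probability at least $N/(N+1)$. Let $(j,w)$ attain the maximum on the right. This pair is independent of $R$. So $2\|R^Tw\|^2/m\ge w^T\Sigma w$, except with probability at most $e^{-m/16}$. When both events hold, $Q(e,\Sigma)\le\tau$.

**Part (b).** Put $y=\sqrt T\hat\mu$, and choose $w$ with $\Psi(y)=w^Ty-\Psi^*(w)$. Every $(\mu',\Sigma')\in\mathcal U$ satisfies

$$\sqrt T\,w^T\mu'\ge\Psi(y)-\tau+\lambda\,w^T\Sigma'w.$$

The arithmetic-geometric mean inequality gives

$$S^\star(\mathcal U)\ge2\sqrt{\lambda\,(\Psi(y)-\tau)_+/T}.\tag{10}$$

It remains to bound $\tau$. Let $r$ be one of the $r_j$. Writing the quadratic term as a maximum, we have

$$Q(r,2RR^T/m)=\sup_{\beta\in\mathbb R^m}\left(\Psi(r+R\beta)-\frac m{8\lambda}\|\beta\|^2\right).\tag{11}$$

Let $Z_\rho=\max_{\|\beta\|\le\rho}\Psi(r+R\beta)$. By convexity, the maximum is attained on $\|\beta\|=\rho$. For $w,w'$ in the unit ball and $\|\beta\|=\|\beta'\|=\rho$,

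$$\|w\beta^T-w'\beta'^T\|_F^2=\rho^2\|w-w'\|^2+w^Tw'\,\|\beta-\beta'\|^2\le\rho^2\|w-w'\|^2+\|\beta-\beta'\|^2.$$

Condition on $r$, and compare $w^TR\beta$ with $\rho\,w^Tg+h^T\beta$, where $h$ is standard Gaussian in $\mathbb R^m$. Give both processes the mean $w^Tr-\Psi^*(w)$. The Sudakov–Fernique comparison and (6) yield

$$\mathbf E\,Z_\rho\le\mathbf E\,\Psi\big(\sqrt{1+\rho^2}\,g\big)+\rho\sqrt m\le1+\frac{\rho^2T}{4V}+\rho\sqrt m .$$

Also, $Z_\rho$ is a $(1+\rho)$-Lipschitz function of $(r,R)$.

Take $x=2^i$ for $i=0,1,\dots$, and $\rho=x\lambda/\sqrt m$. Require $c_0\ge48$, and note that $T\le3m$ and $2\le\lambda\le\sqrt m$. Concentration gives

$$Z_\rho\le1+\lambda\left(\frac{x^2}{64}+x+2x^{3/2}\right),$$

except with probability $e^{-x\lambda^2/2}$. These probabilities sum to at most $2e^{-\lambda^2/2}$.

On the shell $\rho/2<\|\beta\|\le\rho$, the penalty in (11) is at least $\lambda x^2/32$. Taking the supremum over the shells and the innermost ball, we find that (11) is at most $1+C_1\lambda$, where $C_1$ is absolute and does not depend on $c_0$. Hence $\tau\le1+C_1\lambda$, except with probability $2Ne^{-\lambda^2/2}$.

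By (6) and concentration, $\Psi(y)\ge3V/8-1-\lambda$, except with probability $e^{-\lambda^2/2}$. Set $c_0=\max(48,\,4C_1+8)$. Then

$$\Psi(y)-\tau\ge3V/8-(C_1+2)\lambda\ge V/8,$$

and (10) finishes the proof. ∎

### A.6 Proof of Theorem 3

After a linear change of coordinates, $\Sigma_0=I$. Put $\theta=\sqrt T\mu$, so that $\|\theta\|\le\sqrt T$ in the markets of interest.

When $\Sigma=I$, one can simulate $p\le T/4$ observations from $\theta/2+g$ and independent noise. Average the normalized output of $\delta$ over that noise. This gives a map $d$ into the unit ball with $v(\theta)=\sqrt T\,S_\delta$, for $s=1/2$.

Let $V_0=V_0(\alpha)$ be a large constant. For each $j\ge1$ with $V_j=2^jV_0\le\sqrt T$, take $\Psi_j$ from Proposition 1, with $V=V_j$ and $\Theta=\sqrt T$. Form the model (5) with $\Psi_j$, $\lambda_j=V_j/c_0$ and $N_j=\lceil2^{j+1}/\alpha\rceil$. There are enough residuals when $V_0$ is large.

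Let $\mathcal U$ be the intersection of these models, or the set of all markets if there are none. By Proposition 4(a), $\mathcal U$ misses the true market with probability at most

$$\sum_j\left(\frac1{N_j+1}+e^{-m/16}\right)\le\alpha .$$

Here we used that there are at most $\log_2T$ terms, and none unless $T\ge4V_0^2$.

Suppose that $v(\theta)\ge2V_0$. Since $v(\theta)\le\sqrt T$, there is a $j$ with $V_j\le v(\theta)<2V_j$. Then (2) and (3) imply (6) for $\Psi_j$. Passing to a smaller model can only increase $S^\star$, so Proposition 4(b) gives

$$S^\star(\mathcal U)\ge\frac{V_j}{\sqrt{2c_0T}}\ge\frac{S_\delta}{2\sqrt{2c_0}},$$

except with probability $3N_je^{-\lambda_j^2/2}$. This is at most $\alpha$ for every $j$ when $V_0$ is large.

Take $c=1/(2\sqrt{2c_0})$ and $C=2cV_0$. The claim is then trivial in the remaining case $v(\theta)<2V_0$. ∎

### A.7 Proof of Theorem 4

The hypotheses force $T\ge C^2$ and $n/T\ge C$, so both may be taken large. Constants $C'$ below depend only on $\alpha$.

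For a market in $\mathcal D$, put $\theta=\sqrt T\mu$, so that $T/4\le\|\theta\|^2\le T\le n$. Since $\|\theta+g\|$ has variance at most one,

$$\mathbf E\|\theta+g\|-\sqrt n\ge\sqrt{n+\|\theta\|^2-1}-\sqrt n\ge\frac T{12\sqrt n}-1.\tag{12}$$

**Part (a).** Take $\Psi$ and $V$ as in §5, and $N=\lceil2/\alpha\rceil$. We have $\mathbf E\,\Psi(\sqrt{1+b}\,g)\le b\sqrt n/2$, which together with (12) gives (6). Also $\sqrt C/5\le V\le\sqrt T$. Proposition 4 now gives the result.

**Part (b).** Write the model as $\mathcal M\times\mathcal S$, where $\hat\mu-\mathcal M$ and $\mathcal S$ depend only on the residuals and the model's random numbers. Let $\Sigma=I$, and draw $\mu$ from $N(0,I/(2n))$. Let $R$ now denote the matrix of all $T-1$ residuals. We will find a single market in $\mathcal M\times\mathcal S$ with a small market price of risk.

*The mean.* Put $t=1-(1+T/(2n))^{-1/2}$, so that $t\le T/(4n)$. Then $\hat\mu-t\hat\mu$ is $N(0,I/T)$ and independent of $R$, just as the true error is. By honesty, $t\hat\mu\in\mathcal M$ with probability at least $1-\alpha$. Moreover, $\|t\hat\mu\|\le\sqrt{T/n}$ with probability tending to one as $n\to\infty$.

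*The covariance.* Let $\beta=c_1\sqrt{n/T}$, where $c_1>0$ is small. In a second experiment, draw $x\sim N(0,I/n)$ and put $\Sigma_x=I+\beta xx^T$. Generate residuals

$$R'=Z+\sqrt\beta\,xh^T,$$

where $Z$ and $h\in\mathbb R^{T-1}$ are standard Gaussian. By honesty, $\Sigma_x\in\mathcal S(R')$ with probability at least $1-\alpha$.

The laws of $R$ and $R'$ are close. Given $h$, the rows of $R'$ are independent $N(0,I+\beta hh^T/n)$. Condition on $\|h\|^2\le KT$, which has probability at least $1-1/K$, and assume $c_1K\le1/2$. Let $h'$ be an independent copy of the conditioned $h$. The second moment of the likelihood ratio of $R'$ with respect to $R$ is

$$\mathbf E\left(1-\frac{\beta^2(h^Th')^2}{n^2}\right)^{-n/2}\le\mathbf E\exp\frac{\beta^2(h^Th')^2}n\le(1-2Kc_1^2)^{-1/2}.$$

For the last step, use $\|h\|^2\le KT$ and note that removing the conditioning on $h'$ increases the expectation. Choosing $K$ large and then $c_1$ small, we can couple the experiments so that $R=R'$ with probability at least $1-\alpha/8$. We take this coupling independent of $(\mu,\hat\mu)$, and use the same random numbers for the model in both experiments.

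*Aligning the two.* Let $P$ be the projection on the column space of $R'$. By rotation invariance, given $R'$, the direction of $(I-P)x$ is uniform and independent of $(Px,\|(I-P)x\|)$. The direction of $(I-P)\hat\mu$ is also uniform. We may therefore arrange that these two directions coincide.

Put $u=x/\|x\|$ and $\hat u=\hat\mu/\|\hat\mu\|$. Then

$$\|u-\hat u\|\le\sqrt2\,\big(\|Pu\|+\|P\hat u\|\big).$$

We have $\mathbf E\|P\hat u\|^2\le T/n$. We also have $\|Pu\|\le\|R'^Tu\|/\sigma_{\min}(R')$ and $\mathbf E\|R'^Tu\|^2\le T(1+\beta)$. For large $C$, except with probability $\alpha/8$, both $\sigma_{\min}(R)\ge\sqrt n/2$ and $\|x\|^2\ge1/2$.

By Markov's inequality, except with total probability $3\alpha/8$,

$$\sqrt{\hat u^T\Sigma_x^{-1}\hat u}\le\big(1+\beta\|x\|^2\big)^{-1/2}+\|u-\hat u\|\le C'(T/n)^{1/4},$$

and $R=R'$. So, with probability at least $1-5\alpha/2$, the market $(t\hat\mu,\Sigma_x)$ lies in $\mathcal M\times\mathcal S$ and has market price of risk at most $C'(T/n)^{3/4}$. This bounds $S^\star(\mathcal M\times\mathcal S)$.

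Finally, $(\mu,I)\in\mathcal D$ except with probability $\alpha/2$. Averaging gives a market of $\mathcal D$ as claimed.

**Part (c).** Take two batches $R_a,R_b$ of $m=\lfloor T/3\rfloor$ residuals each, and $N=\lceil2/\alpha\rceil$ further residuals $r_j$. Put $\ell=8\|R_a^TR_b\|/m$, and

$$\mathcal M=\left\{\mu'\mid\sqrt T\,\|\hat\mu-\mu'\|\le\max_j\|r_j\|\right\},\qquad\mathcal S=\{\Sigma'\succ0\mid\Sigma'\preceq\ell I\}.$$

By exchangeability, $\mu\in\mathcal M$ with probability at least $1-\alpha/2$.

To check $\mathcal S$, write $R_a^TR_b=\|\Sigma\|\,hh'^T+B$. Here $h$ and $h'$ are the standardized coordinates of the two batches along a top eigenvector of $\Sigma$, and $h,h',B$ are independent. Put $\ell_0=\|\Sigma\|\|h\|\|h'\|$.

Suppose that $\|R_a^TR_b\|\le\ell_0/4$. Then $\|B\|\ge3\ell_0/4$, and a top left singular vector of $B$ must have absolute cosine at least $1/2$ with $h$. This has probability at most $4/m$. Also $\|h\|\|h'\|\ge m/2$, except with probability $2e^{-m/16}$. Thus $\|\Sigma\|\le\ell$ with probability at least $1-\alpha/2$, and the model is honest.

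Now let the market lie in $\mathcal D$. Conditioning on $R_a$ and using the singular value bounds, we have $\ell\le C'\sqrt{n/T}$ except with probability $\alpha/2$. By (12) and concentration, except with probability $\alpha/2$,

$$\sqrt T\,\|\hat\mu\|-\max_j\|r_j\|\ge\frac T{12\sqrt n}-C'\ge\frac T{24\sqrt n}.$$

The portfolio $\hat\mu$ then has worst-case SR at least

$$\frac1{\sqrt{T\ell}}\cdot\frac T{24\sqrt n}\ge\frac{(T/n)^{3/4}}{24\sqrt{C'}}.$$

Together with honesty, this proves (c). ∎
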